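# The best coefficient of log(1/ε) for full-Newton step methods in convex quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achache and Goutali solve convex quadratic programs in $n$ variables with about $2\sqrt n\,T$ feasible full-Newton steps, where $T=\log(n\mu_0/\epsilon)$. We let the barrier parameter be chosen adaptively and keep their proximity measure at most $\beta$ after each step. We then determine the smallest coefficient of $T$ in an iteration bound that is independent of the data. For fixed $\beta$ it is $(1+o(1))\,n^{1/4}/\sqrt{8\beta}$. It is attained with an additive term $2^nn^{O(1)}$, and by an explicit algorithm when $\beta\le1/\sqrt2$. Any coefficient $o(\sqrt n)$ requires an additive term $2^{n/2-o(n)}$. For monotone linear complementarity problems the coefficient is the same and the best additive term is $2^{n+o(n)}$.

*Mathematics Subject Classification.* 90C20, 90C33, 90C51.

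*Key words and phrases.* Convex quadratic programs; full-Newton steps; central path; lower bounds.

## 1. Introduction

We study the convex quadratic program (CQP)

$$(P)\qquad \min_x\Big\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\Big\}$$

together with its dual

$$(D)\qquad \max_{(x,y,z)}\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\Big\},$$

where $A$ is an $m\times n$ matrix, $n\ge 2$, and $Q$ is symmetric positive semidefinite.

Achache and Goutali [1] follow the central path of this pair by full-Newton steps, multiplying the barrier parameter $\mu$ by $1-1/(2\sqrt n)$ each time. Their iteration bound is $O(\sqrt n\log\frac{(n+1)\mu_0}{\epsilon})$. It equals the bound for linear optimization (LO), although, as they stress, the primal and dual directions of a CQP need not be orthogonal. We ask how small the coefficient of $\log(1/\epsilon)$ can be in a bound which, like theirs, does not depend on $A,Q,b,c$. The answer is governed by this lack of orthogonality.

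For LO, the factor $\sqrt n$ is known to be nearly sharp [5]. On the other hand, a method with other search directions terminates in $O(2^nn^{1.5}\log n)$ iterations [3], and exponential growth is unavoidable for path following [2]. Exponents such as $1/4$ and $1/3$ have been obtained for special classes of problems [11,12]. For CQP without strict complementarity, the limiting behaviour of the path is described in [9]. Standard Newton methods then converge at best linearly [10], with factor $1/4$ when the step lengths tend to one [6]. These last results describe the tail of the path of one fixed problem, and the place where that tail begins depends on the data. To our knowledge, no data-independent bound with a coefficient $o(\sqrt n)$ has been given for full-Newton steps on general CQP.

In this paper the barrier parameters may be chosen freely, provided the proximity measure of [1] is at most $\beta$ after every step. Put

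$$T=\log\frac{n\mu_0}{\epsilon},\qquad \omega_*=\frac{\beta}{\sqrt n}+\sqrt{1+\frac{\beta^2}{n}},\qquad \ell=2\log\Big(1+\sqrt{1-\omega_*^{-2}}\Big).\tag{1}$$

For fixed $\beta$ we have $\ell\sim\sqrt{8\beta}\,n^{-1/4}$. For a start on the central path we prove the following.

- Every CQP can be solved in $T/\ell+2^n(n+\beta+1/\beta)^{O(1)}$ full-Newton steps (Theorem 3.3). For $\beta\le1/\sqrt2$, which includes the default threshold of [1], an explicit algorithm achieves this (Theorem 3.2).
- For every $n$ and $\beta$, the coefficient $1/\ell$ cannot be lowered (Theorem 4.1).
- For fixed $\beta$, any coefficient $o(\sqrt n)$ forces an additive term $2^{n/2-o(n)}$. For monotone linear complementarity problems, where the upper bound also holds, it forces $2^{n-o(n)}$ (Corollary 4.1).

The upper bound rests on a global property of the central path (Theorem 3.1). Outside a set of values of $\log\mu$ whose measure is bounded independently of the data, each $x_i(\mu)$ varies nearly like $1$, $\sqrt\mu$ or $\mu$.

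Section 2 describes the algorithm and Section 3 analyzes it. Section 4 contains the lower bounds, and Section 5 concludes.

Products, quotients, powers and other functions of vectors are taken componentwise, and $e$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Let $M=n+\beta+1/\beta$. The symbol $O^*(f)$ stands for a number or vector of norm at most $M^Cf$, where $C$ is an absolute constant. Newton steps are counted in exact arithmetic.

## 2. A full-Newton step algorithm with adaptive updates for CQP

Let
$$\mathcal F=\{(x,z):\ Ax=b,\ A^Ty+z-Qx=c\text{ for some }y\}.$$
Our standing assumptions are these.

- $A$ has rank $m$, with $0\le m<n$.
- $\mathcal F$ contains a strictly feasible point, that is, one with $x,z>0$.
- $x^TQx\ge0$ for all $x$.

The upper bounds will not use the symmetry of $Q$. Without symmetry, finding $(x,z)\in\mathcal F$ with $x,z\ge0$ and $xz=0$ is a monotone (mixed) linear complementarity problem. We call it a *monotone problem*.

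The direction space $\mathcal L$ of $\mathcal F$ satisfies

$$\dim\mathcal L=n,\qquad \Delta x^T\Delta z\ge0\quad\text{for all }(\Delta x,\Delta z)\in\mathcal L.\tag{2}$$

For each $\mu>0$ there is exactly one strictly feasible point with $xz=\mu e$, the $\mu$-center [8,9]. It depends analytically on $\mu$ by the implicit function theorem.

The full-Newton step from a strictly feasible $(x,z)$ with target $\mu_+>0$ leads to the unique point $(x_+,z_+)\in\mathcal F$ with

$$zx_++xz_+=\mu_+e+xz.\tag{3}$$

The proximity measure of [1] is

$$\delta(xz;\mu)=\tfrac12\|v-v^{-1}\|,\qquad v=\sqrt{xz/\mu}.$$

If $\delta(xz;\mu)\le\beta$, then

$$\Gamma^{-1}\mu\le x_iz_i\le\Gamma\mu\quad\text{for all } i,\qquad \Gamma:=(1+2\beta)^2.\tag{4}$$

In particular the duality gap $x^Tz$ is at most $\Gamma n\mu$.

A *$\beta$-run of length $K$* is a sequence of strictly feasible points $(x^k,z^k)$ and numbers $\mu_k>0$, $0\le k\le K$, with two properties: $\delta(x^kz^k;\mu_k)\le\beta$ for all $k$, and point $k$ results from point $k-1$ by the full-Newton step with target $\mu_k$.

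For $T>0$, let $N(n,\beta,T)$ be the least number such that, from every center of every CQP in $n$ variables, some $\beta$-run of at most that length reaches $\mu_K\le e^{-T}\mu_0$. Define $\hat N(n,\beta,T)$ in the same way for monotone problems. Clearly $N\le\hat N$.

### 2.1. Algorithm

A *long step* from $(x,z,\mu)$ is the full-Newton step with target $\mu_+=e^{-s}\mu$, where $s$ is the largest number in $[0,\ell]$ for which $x_+,z_+>0$ and $\delta(x_+z_+;\mu_+)\le\beta$. By (4) the set of such $s$ is closed, so the long step exists whenever this set is nonempty. Since $(x_+,z_+)$ is affine in $\mu_+$, the step needs one factorization and a one-dimensional search. It is a capped form of the largest-step rule [7].

> **Input:** an accuracy $\epsilon>0$; a threshold $0<\beta\le1/\sqrt2$; a strictly feasible $(x,z)$ and $\mu=\mu_0$ with $\delta(xz;\mu)\le\beta$.
>
> **for** rounds $j=1,2,\dots$, as long as $n\mu\ge\epsilon$, **do**
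>
> 1. **while** $\delta(xz;\mu)>1/j$, take a full-Newton step with target $\mu$;
> 2. set $D:=0$;
> 3. **while** $D<1$ and $n\mu\ge\epsilon$, take a long step and set $\mu:=e^{-s}\mu$, $D:=D+\ell-s$.

**Fig. 1.** Algorithm 2.1

Thus the algorithm recenters whenever its long steps have fallen short of $\ell$ by a total of one.

## 3. Complexity analysis

From (1) we obtain $\omega_*-\omega_*^{-1}=2\beta/\sqrt n$ and

$$\frac{2\beta}{\sqrt n\,\omega_*}\le\ell\le\sqrt{8\beta}\,n^{-1/4},\qquad \ell<\log4.\tag{5}$$

Hence $\omega_*$ and $1/\ell$ are $O^*(1)$. We begin with three standard facts.

**Lemma 3.1.** *Let $(x,z)$ be strictly feasible and let $\delta=\delta(xz;\mu)$.*

(a) *If $\delta<1$, the step with target $\mu$ is strictly feasible and $\delta(x_+z_+;\mu)\le\delta^2/\sqrt{2(1-\delta^2)}$. This is at most $\delta^2$ if $\delta\le1/\sqrt2$.*

(b) *If $\delta\le\beta\le1/\sqrt2$ and $0\le s\le\beta/(20\sqrt n)$, the step with target $\mu_+=e^{-s}\mu$ is strictly feasible and $\delta(x_+z_+;\mu_+)\le\beta$.*

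(c) *If $\delta\le1$ and $(\bar x,\bar z)$ is the $\mu$-center, all entries of $x/\bar x-e$ and $z/\bar z-e$ are $O(\delta)$.*

*Proof.* Part (a) is [1, Lemmas 3.3 and 3.4], whose proofs use only (2).

For (b), we have $\delta=\|\sinh\log v\|$ and $\|\cosh\log v\|\le\sqrt n+\delta$. The addition formula gives
$$\delta(xz;\mu_+)\le e^{s/2}\delta+\sqrt n\sinh(s/2)\le1.04\,\beta.$$
By (a), the proximity after the step is at most $1.13\,\beta^2\le\beta$.

For (c), property (2) gives $(x/\bar x-e)^T(z/\bar z-e)\ge0$. This is equivalent to the first inequality in
$$\big\|\sqrt{x/\bar x}-\sqrt{z/\bar z}\,\big\|\le\|v-e\|\le2\delta.$$
The number $\sqrt{v_i}$ lies between $\sqrt{x_i/\bar x_i}$ and $\sqrt{z_i/\bar z_i}$. So both are within $4\delta$ of $1$. $\square$

We now parametrize the central path by $t=\log\mu$ and write it as $(x(t),z(t))$. Let
$$\mathcal L_t=\{(\Delta x/x(t),\ \Delta z/z(t)):\ (\Delta x,\Delta z)\in\mathcal L\}.$$
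By (2), $\|\xi-\zeta\|\le\|\xi+\zeta\|$ for $(\xi,\zeta)\in\mathcal L_t$. Therefore there is a matrix $R=R(t)$ with $\|R\|\le1$ such that

$$(\xi,\zeta)\in\mathcal L_t\iff\xi-\zeta=R(\xi+\zeta).\tag{6}$$

Put $q=Re$, $E=\operatorname{diag}(q)$ and $\varphi(t)=\|R'(t)\|$. Note that $\|q\|\le\sqrt n$. Differentiating the equation of the central path gives

$$x'(t)/x(t)=(e+q)/2,\qquad z'(t)/z(t)=(e-q)/2.\tag{7}$$

The next lemma shows that these slopes are almost determined wherever $R$ varies slowly. For LO, a differential equation of this kind for the projection matrix appears in [11,13].

**Lemma 3.2.** *We have $2R'=RER-E$, and*
$$\operatorname{dist}\big(q,\{-1,0,1\}^n\big)\le8n\varphi,\qquad\|R(e-q^2)\|\le2\sqrt n\,\varphi,\qquad\|R''\|\le2\sqrt n\,\varphi.$$

*Proof.* Fix an element of $\mathcal L$, let $(\xi,\zeta)$ be its image in $\mathcal L_t$, and put $p=\xi+\zeta$. By (6) and (7),
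$$2p'=-p-ERp,\qquad 2(Rp)'=-Rp-Ep.$$
Hence $2R'p=(RER-E)p$. At a given $t$ the vector $p$ is arbitrary, so the differential equation follows.

Let $F=RER-E$, so that $\|F\|=2\varphi$. Then $Fe=Rq^2-q=-R(e-q^2)$, which gives the second estimate. Moreover,
$$Fq^2=RE(q+Fe)-q^3=q+Fe+REFe-q^3.$$
Consequently
$$\|q^3-q\|\le(\sqrt n+n+n)\|F\|\le6n\varphi.$$
Every real $\lambda$ is within $\frac43|\lambda^3-\lambda|$ of $\{-1,0,1\}$, and the first estimate follows.

Finally, differentiate $2R'=RER-E$ and use $\|E\|\le\sqrt n$ and $\|E'\|\le\sqrt n\,\varphi$. This gives the third estimate. $\square$

We bound the total variation of $R$ by Bézout's theorem, following the idea used in [4] for the curvature of the central path in LO.

**Lemma 3.3.** $\displaystyle\int_{-\infty}^{\infty}\varphi(t)\,dt\le n^32^n$.

*Proof.* Write $\mathcal L=\{(U\lambda,W\lambda):\lambda\in\mathbb R^n\}$, and let $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$. On the central path, $ZU+XW$ is invertible and
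$$R=(ZU-XW)(ZU+XW)^{-1}.$$
Thus $R_{ij}=P_{ij}/P_0$, where $P_{ij}$ and $P_0=\det(ZU+XW)$ are polynomials of degree at most $n$ on $\mathcal F\cong\mathbb R^n$.

Let $\alpha$ be a regular value of $t\mapsto R_{ij}(t)$. Each solution of $R_{ij}(t)=\alpha$ gives a different solution in $\mathcal F$ of
$$x_kz_k-x_1z_1=0\quad(2\le k\le n),\qquad P_{ij}-\alpha P_0=0.$$
These solutions are nonsingular. Indeed, since $ZU+XW$ is invertible, the common kernel of the first $n-1$ differentials is the tangent line of the path. Along the path, the last polynomial has derivative $P_0R_{ij}'\ne0$ at the solution.

By Bézout's theorem there are at most $n2^{n-1}$ nonsingular solutions. Almost every $\alpha$ is regular and $|R_{ij}|\le1$, so
$$\int|R_{ij}'|\,dt=\int_{-1}^1\#\{t:R_{ij}(t)=\alpha\}\,d\alpha\le n2^n.$$
Summing over $i$ and $j$ proves the lemma. $\square$

Lemmas 3.2 and 3.3, together with (7), give the following result.

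**Theorem 3.1.** *For every CQP or monotone problem satisfying the standing assumptions,*
$$\int_0^\infty\operatorname{dist}\Big(\frac{d\log x}{d\log\mu},\ \{0,\tfrac12,1\}^n\Big)\frac{d\mu}{\mu}\le4n^42^n$$
*along the central path.*

Let $\sigma=M^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. The constants hidden in $O^*$ below do not depend on $C_0$. We call a compact interval $I$ *flat* if its length is at least $\ell$ and $\int_I\varphi\le\sigma$.

**Lemma 3.4.** *For every interval $I'$ of length $\ell$,*
$$\max_{I'}\varphi=O^*\Big(\int_{I'}\varphi\Big).\tag{8}$$
*If $I$ is flat, then $\varphi=O^*(\sigma)$ on $I$. Moreover, there is a fixed $\bar q\in\{-1,0,1\}^n$ such that, with $\chi=e-\bar q^2$,*
$$q(t)-\bar q=O^*(\varphi(t)),\qquad R(t)\chi=O^*(\varphi(t))\qquad(t\in I).\tag{9}$$

*Proof.* By Lemma 3.2, $|\varphi'|\le2\sqrt n\,\varphi$ almost everywhere. Hence $\max_{I'}\varphi\le(1/\ell+2\sqrt n)\int_{I'}\varphi$, which is (8).

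On a flat interval, $q(t)$ therefore stays within $1/4$ of $\{-1,0,1\}^n$. By continuity its nearest point $\bar q$ is constant. Now (9) follows from Lemma 3.2 and the identity $R\chi=R(e-q^2)+R(q^2-\bar q^2)$. $\square$

The vector $\chi$ is the indicator of the set $J$ of indices for which $x_i$ and $z_i$ both vary like $\sqrt\mu$. If the primal and dual directions are orthogonal, as in LO, then $R$ is an orthogonal matrix and (9) forces $J=\emptyset$.

On $J$ the iterates will lag behind the path by a common factor $\omega\in[1,\omega_*]$. To describe this, let
$$H(\lambda)=\tfrac12(\lambda+\lambda^{-1}),\qquad G(\omega)=\tfrac12\sqrt n\,(\omega-\omega^{-1}).$$
For a step from $t$ to $t-s$, with $0\le s\le\ell$, we put
$$\omega_+=H(\omega e^{s/2}).$$
By (1), $H(\omega_*e^{\ell/2})=\omega_*$ and $G(\omega_*)=\beta$. The function $s\mapsto G(H(\omega_*e^{s/2}))$ has derivative at least $\frac{\sqrt n}{8}(\omega_*-\omega_*^{-1})=\beta/4$. Hence

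$$1\le\omega_+\le\omega_*,\qquad G(\omega_+)\le\beta-\tfrac14\beta(\ell-s).\tag{10}$$

Let $I$ be flat, $t\in I$, $\omega\in[1,\omega_*]$ and $(x,z)\in\mathcal F$. Put $Y=e+(\omega-1)\chi$, and define the errors
$$\xi=\frac{x}{x(t)}-Y-(\omega-1)R\chi,\qquad\zeta=\frac{z}{z(t)}-Y+(\omega-1)R\chi.$$
By (6), $(\xi,\zeta)\in\mathcal L_t$, so $\xi^T\zeta\ge0$. We split the errors as follows:
$$h=\chi(\xi+\zeta),\qquad (f_i,g_i)=\begin{cases}(\zeta_i,\xi_i)&\text{if }\bar q_i=1,\\(\xi_i,\zeta_i)&\text{if }\bar q_i=-1,\\(0,0)&\text{if }\bar q_i=0.\end{cases}$$
The inequality $\xi^T\zeta\ge0$ implies

$$f^Tg\ge-\tfrac14\|h\|^2,\qquad\|\xi\|^2+\|\zeta\|^2\le\|f+g\|^2+\|h\|^2.\tag{11}$$

We measure the total error by
$$\Psi=\Big(\|f\|^2+\tfrac1{16}\|g\|^2\Big)^{1/2}+4\omega_*^3\,\frac{\|h\|}{\omega}.$$
By (11), $\xi$ and $\zeta$ are $O^*(\Psi)$. Conversely, $\Psi=O^*(\|\xi\|+\|\zeta\|)$. A subscript $+$ will denote the same quantities formed from $(x_+,z_+)$, $t-s$ and $\omega_+$.

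The next lemma shows that a full-Newton step contracts this error.

**Lemma 3.5.** *There is an absolute constant $C_1$, independent of $C_0$, with the following property. Let $I$ be flat, $0\le s\le\ell$, $[t-s,t]\subset I$ and $\eta=\max_{[t-s,t]}\varphi$. Let $(x,z)$ be strictly feasible with $\Psi\le M^{-C_1}$. Then the step with target $\mu_+=\exp(t-s)$ is strictly feasible, and*

$$\Psi_+\le\Big(1-\frac1{8\omega_*^2}\Big)\Psi+O^*(\eta),\tag{12}$$

$$\delta(x_+z_+;\mu_+)\le G(\omega_+)+O^*(\Psi+\eta).\tag{13}$$

*Proof.* Put $\gamma=e^{-s/2}\in(\frac12,1]$. By (7) and (9),
$$\frac{x_i(t-s)}{x_i(t)}=\gamma^{1+\bar q_i}+O^*(\eta),\qquad\frac{z_i(t-s)}{z_i(t)}=\gamma^{1-\bar q_i}+O^*(\eta).$$
Divide (3) by $x(t)z(t)$ and use (9) once more. With $\varrho=\eta+\Psi^2+(\eta+\Psi)\Psi_+$, we obtain in each coordinate
$$\gamma^{1+\bar q}(Y_++\xi_+)(Y+\zeta)+\gamma^{1-\bar q}(Y_++\zeta_+)(Y+\xi)=\gamma^2+(Y+\xi)(Y+\zeta)+O^*(\varrho).$$
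The terms containing no error cancel. Outside $J$ this is immediate, and on $J$ it is the identity $2\gamma\omega\omega_+=\gamma^2+\omega^2$. Products of two errors are $O^*(\varrho)$. The linear terms give

$$\frac{h_+}{\omega_+}=\Big(\frac{\omega}{\gamma\omega_+}-1\Big)\frac h\omega+O^*(\varrho),\qquad f_++\gamma^2g_+=(1-\gamma^2)f+O^*(\varrho).\tag{14}$$

Since $\omega_+=H(\omega/\gamma)$ and $\omega/\gamma\ge1$, the first coefficient satisfies
$$\frac{\omega}{\gamma\omega_+}-1=\sqrt{1-\omega_+^{-2}}\le1-\frac1{2\omega_*^2}.$$
By (11) at the new point,
$$\|f_+\|^2+\gamma^4\|g_+\|^2\le\|f_++\gamma^2g_+\|^2+\tfrac12\|h_+\|^2.$$
As $\gamma^2>1/4$, these estimates and (14) yield
$$\begin{aligned}\Psi_+&\le\tfrac34\|f\|+(4\omega_*^3+\omega_*)\Big(1-\frac1{2\omega_*^2}\Big)\frac{\|h\|}{\omega}+O^*(\varrho)\\&\le\Big(1-\frac1{4\omega_*^2}\Big)\Psi+M^C\big(\eta+\Psi^2+(\eta+\Psi)\Psi_+\big)\end{aligned}$$
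for an absolute constant $C$.

Recall that $\eta=O^*(\sigma)$. If $C_0$ and $C_1$ are large, then $M^C(\eta+\Psi)\le1/(32\omega_*^2)$. Moving the term with $\Psi_+$ to the left then gives (12).

It follows that $x_+/x(t-s)$ and $z_+/z(t-s)$ both equal $Y_++O^*(\Psi+\eta)$, where $Y_+\ge e$. So they are positive, and the proximity differs from $\frac12\|Y_+-Y_+^{-1}\|\le G(\omega_+)$ by $O^*(\Psi+\eta)$. This is (13). $\square$

We deduce that long steps lose only a bounded amount on a flat interval, however long the interval is.

**Lemma 3.6.** *Let $I$ be flat with right endpoint $t_0$, and let $(x,z)$ be strictly feasible with $\delta(xz;\exp t_0)\le\sigma$. Take long steps $t_{k+1}=t_k-s_k$ as long as $[t_k-\ell,t_k]\subset I$, and let $\omega$ start from $1$. Then these steps exist, every point produced has $\Psi=O^*(\sigma)$, and*
$$\sum_k(\ell-s_k)<1.$$

*Proof.* Lemma 3.1(c) gives $\Psi_0=O^*(\sigma)$. Let $\eta_k=\max_{[t_k-\ell,t_k]}\varphi$, which is $O^*(\sigma)$, and let $\kappa=1-1/(8\omega_*^2)$. We show by induction that

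$$\Psi_k\le\kappa^k\Psi_0+M^C\sum_{j<k}\kappa^{k-1-j}\eta_j,\tag{15}$$

where $C$ is the constant in (12).

Assume (15) for $k$. Then $\Psi_k=O^*(\sigma)$, so Lemma 3.5 applies to every $s\in[0,\ell]$. By (10) and (13), the new proximity is at most $\beta$ as soon as $\ell-s$ exceeds a quantity $O^*(\Psi_k+\eta_k)$. For large $C_0$ this quantity is less than $\ell/2$. Thus the long step exists, and

$$\ell-s_k=O^*(\Psi_k+\eta_k),\qquad s_k\ge\ell/2.\tag{16}$$

Applying (12) to this step gives (15) for $k+1$.

By (16), no point lies in more than three of the intervals $[t_k-\ell,t_k]$. Hence (8) gives $\sum\eta_k=O^*(\sigma)$, and then (15) gives $\sum\Psi_k=O^*(\sigma)$. By (16), $\sum(\ell-s_k)=O^*(\sigma)<1$. $\square$

We can now count the iterations.

**Theorem 3.2.** *Let $0<\beta\le1/\sqrt2$ and $T=\log(n\mu_0/\epsilon)\ge0$. On every CQP or monotone problem satisfying the standing assumptions, Algorithm 2.1 produces a $\beta$-run of length at most*
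$$\frac T\ell+2^nM^{O(1)}.$$
*The length is also $O(1+\sqrt n\,T/\beta)$.*

*Proof.* By Lemma 3.1 and (5), all steps are defined and keep $\delta\le\beta$, and each long step has $s\ge\beta/(20\sqrt n)$.

Consider a round $j\ge1/\sigma$ that ends with $D\ge1$. Let $t$ be the value of $\log\mu$ at its start, and let $t'$ be the value before its last long step. By Lemma 3.6, the interval $I_j=[t'-\ell,t]$ is not flat. Its length is at least $\ell$, so $\int_{I_j}\varphi>\sigma$.

Each round lowers $\log\mu$ by at least $\beta/(20\sqrt n)$. A point therefore lies in at most $2+20\sqrt n\,\ell/\beta$ of the intervals $I_j$. By Lemma 3.3, the total number $r$ of rounds is at most $2^nM^{O(1)}$.

The values of $s$ sum to at most $T+\ell$, and $D\le1+\ell$ in each round. So the number $K$ of long steps satisfies
$$K\ell\le T+\ell+(1+\ell)r.$$
By Lemma 3.1(a), each round has $O(1+\log\log(r+2))=O(\log M)$ centering steps. This proves the first bound.

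For the second bound, note that $K\le1+20\sqrt n\,T/\beta$. The first round has no centering steps. Every later round is preceded by one with at least $1/\ell$ long steps, and $\log M=O(1/\ell)$ by (5). Hence there are $O(K)$ centering steps. $\square$

For larger thresholds we choose the targets with knowledge of the central path.

**Theorem 3.3.** *For all $n\ge2$, $\beta>0$ and $T>0$,*
$$N(n,\beta,T)\le\hat N(n,\beta,T)\le\frac T\ell+2^nM^{O(1)}.$$

*Proof.* By Theorem 3.2 we may assume $\beta>1/\sqrt2$. Cut $[\log\mu_0-T,\log\mu_0]$ into at most $1+n^32^n/\sigma$ intervals $I$ with $\int_I\varphi\le\sigma$. It suffices to cross each $I$ in $|I|/\ell+M^{O(1)}$ steps, starting and ending with $\delta\le\sigma$.

If $|I|<\ell$, take $O(\sqrt n)$ steps as in Lemma 3.1(b) with threshold $1/\sqrt2$. Then recenter by Lemma 3.1(a).

If $|I|\ge\ell$, take the long steps of Lemma 3.6. There are at most $(|I|+1)/\ell$ of them. Continue with steps having $s=0$. By (12), these keep $\Psi=O^*(\sigma)$. By (10) and (13), they keep
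$$\delta\le\beta-\beta\ell/4+O^*(\sigma)\le\beta.$$
Since $H(\omega)-1\le(\omega-1)/2$, estimate (13) gives $\delta\le1/\sqrt2$ after $O(\log M)$ such steps. The remaining part of $I$ is shorter than $\ell$ and is crossed as in the first case. $\square$

## 4. Lower bounds

The coefficient $1/\ell$ is forced by the standard example without strict complementarity (compare [6,10]).

**Theorem 4.1.** *For all $n\ge2$, $\beta>0$ and $T>0$,*
$$N(n,\beta,T)\ge\frac{T-2\log\omega_*}{\ell}.$$
*Consequently $N/T$ and $\hat N/T$ tend to $1/\ell$ as $T\to\infty$.*

*Proof.* Take $Q=I$, $b=0$, $c=0$ and any $A$ of full row rank with $Ae=0$. The centers are $x=z=\sqrt\mu\,e$. By (3), a run starting from a center has $x^k=z^k=\omega_k\sqrt{\mu_k}\,e$, where
$$\omega_0=1,\qquad\omega_{k+1}=H\big(\omega_k\sqrt{\mu_k/\mu_{k+1}}\big)\ge1.$$
The proximity condition says that $\omega_k\le\omega_*$. Inverting $H$ gives
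$$\omega_k\sqrt{\mu_k/\mu_{k+1}}\le\omega_{k+1}\Big(1+\sqrt{1-\omega_{k+1}^{-2}}\Big)\le\omega_{k+1}e^{\ell/2}.$$
Multiplying these inequalities yields $\mu_0/\mu_K\le\omega_*^2e^{K\ell}$, which proves the bound. The limit follows from Theorem 3.3. $\square$

As $\beta\to\infty$, the coefficient $1/\ell$ decreases to $1/\log4$. In the example above $x_+>x/2$ for every positive target, so no full-Newton step divides the gap by $4$, even without a proximity condition.

We turn to the additive term, and show that a cost of order $\sqrt n$ per unit of $T$ can persist for exponentially large $T$. The construction uses the min–max recursion of [2], with each minimum computed by a single complementary pair. It also uses repeated variables, in the spirit of [5].

**Lemma 4.1.** *Let $d,k\ge1$ be integers, let $\Gamma$ be as in (4), and suppose that*
$$T\ge\log\Gamma+2^{d+3}\Gamma/\sqrt k.$$
*Then $\hat N(d+k,\beta,T)\ge2^d$. Also $N(n,\beta,T)\ge2^d$ whenever $\lfloor n/2\rfloor=d+k$.*

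*Proof.* Put $n'=d+k$ and $\tau=\Gamma/\sqrt k$. For $0\le j\le d$ let
$$r_j=(2^{d+1-j}-1)\tau,\qquad\lambda_j=\exp(r_j+\tau).$$
Thus $r_{j-1}=2r_j+\tau$.

*The problem.* Define linear functions of $(x,z)\in\mathbb R^{2n'}$ by
$$u_d=x_{n'},\qquad w_d=\sum_{i>d}z_i,$$
$$u_{j-1}=\frac{u_j}{\lambda_j}+x_j,\qquad w_{j-1}=\frac{u_j}{\lambda_j}+z_j\qquad(1\le j\le d).$$
Let $\mathcal F$ be given by the $n'$ equations
$$x_{d+1}=\dots=x_{n'},\qquad\lambda_jw_j=\frac{u_j}{\lambda_j}+x_j+z_j\quad(1\le j\le d),\qquad w_0=1.$$
The homogeneous equations imply $u_{j-1}w_{j-1}=u_jw_j+x_jz_j$, and hence

$$u_jw_j=\sum_{i>j}x_iz_i\qquad(0\le j\le d).\tag{17}$$

On the direction space $\mathcal L$ we have $w_0=0$, so $\Delta x^T\Delta z=0$ there. The map $(\Delta x,\Delta z)\mapsto\Delta x+\Delta z$ is then injective on $\mathcal L$. Therefore $\dim\mathcal L=n'$, and (2) holds.

To find strictly feasible points, take $z_i=1$ for $i>d$ and any sufficiently small $x>0$ whose last $k$ entries are equal. Solve for $z_d,\dots,z_1$, which are positive, and rescale so that $w_0=1$.

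This space has the form required in Section 2. Indeed, let $S\ne\{0\}$ be the projection of $\mathcal L$ on the $x$-coordinates. By (2), $\{\Delta z:(0,\Delta z)\in\mathcal L\}$ is contained in $S^\perp$, and equality holds by dimension. So there is a linear map $Q:S\to S$ with $(\Delta x,Q\Delta x)\in\mathcal L$. Extend $Q$ by zero on $S^\perp$, take $A$ with kernel $S$, and obtain $b,c$ from a point of $\mathcal F$.

*Counting the steps.* Consider a $\beta$-run that starts at the center with $n'\mu_0=\exp(2r_0)$ and reaches $\mu_K\le e^{-T}\mu_0$. Join consecutive iterates by segments. By (3), the vector of products at position $\alpha\in[0,1]$ on a segment is
$$(1-\alpha)xz+\alpha(1-\alpha)\mu_+e+\alpha^2x_+z_+.$$
By (4), the ratio of any two products is therefore at most $\Gamma^2$ along the whole polygonal path. With (17), this gives

$$\frac{x_jz_j}{u_jw_j}\le\frac{\Gamma^2}k=\tau^2\qquad(1\le j\le d).\tag{18}$$

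All $u_j$ and $w_j$ are positive on the path. Put $\rho_j=\frac12\log(u_j/w_j)$. We claim that there are $2^j+1$ successive points of the path at which $\rho_j$ alternates between values $\ge r_j$ and values $\le-r_j$.

By (17), $\rho_0=\frac12\log x^Tz$. It starts at $r_0$ and ends at a value at most $r_0+\frac12(\log\Gamma-T)\le-r_0$. This proves the claim for $j=0$.

For $j\ge1$, put $a=u_j/\lambda_j$ and $a'=\lambda_jw_j=a+x_j+z_j$. Then
$$\rho_j=r_j+\tau-\tfrac12\log(a'/a).$$
Both $u_{j-1}$ and $w_{j-1}$ lie in $[a,a']$, so $\frac12\log(a'/a)\ge|\rho_{j-1}|$. Hence $\rho_j\le-r_j$ at each point found for $j-1$.

Between two consecutive such points, $\rho_{j-1}$ vanishes somewhere. At that place $x_j=z_j$, and (18) gives
$$\tfrac12\log\frac{a'}a\le\frac{a'-a}{2\sqrt{aa'}}=\sqrt{\frac{x_jz_j}{u_jw_j}}\le\tau.$$
So $\rho_j\ge r_j$ there, and the claim follows by induction.

For $j=d$, the claim shows that the linear function $u_d-w_d$ takes alternating signs at $2^d+1$ successive points. It is monotone on each segment. Hence $K\ge2^d$.

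*The symmetric case.* Let $\Pi(x,z)=(z,x)$. Since $\Delta x^T\Delta z=0$ on $\mathcal L$ and $\dim\mathcal L=n'$, polarization gives $\mathcal L^\perp=\Pi\mathcal L$. Consider the linear program in $2n'$ variables whose equality constraints define $\mathcal F$ and whose cost vector lies in $\Pi\mathcal F$. Its dual slack vectors form the affine space $\Pi\mathcal F$.

By uniqueness, its centers and all full-Newton iterates from them have the form $((x,z),(z,x))$, where $(x,z)$ is the corresponding center or iterate of the monotone problem. So each of its $\beta$-runs gives a $\beta$-run of that problem, and the same lower bound holds.

For odd $n$, append a variable with cost $1$ that occurs in no equation. It decouples in (3) and cannot decrease $\delta$. $\square$

Choosing $d$ in terms of $T$ gives the following theorem.

**Theorem 4.2.** *Fix $\beta>0$ and $0<\nu<1/2$. Let $n$ be sufficiently large, and let $T\ge\max\{1,4\log\Gamma\}$. Then*
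$$N(n,\beta,T)=\Theta(\sqrt n\,T)\quad\text{if }\ T\le2^{(1/2-\nu)n},$$
$$\hat N(n,\beta,T)=\Theta(\sqrt n\,T)\quad\text{if }\ T\le2^{(1-\nu)n}.$$
*The implied constants depend only on $\beta$ and $\nu$.*

*Proof.* The upper bounds follow from Lemma 3.1(b) with threshold $\min\{\beta,1/\sqrt2\}$.

For the lower bounds, let $n'=\lfloor n/2\rfloor$ in the first case and $n'=n$ in the second. Let $d$ be the largest integer with
$$2^{d+4}\Gamma\le T\sqrt{\nu n/2}.$$
For large $n$ we have $1\le d\le\log_2T+\frac12\log_2n$, so $k=n'-d\ge\nu n/2$. Both terms in the hypothesis of Lemma 4.1 are then at most $T/2$. That lemma gives the lower bound
$$2^d>\frac{T\sqrt{\nu n/2}}{32\,\Gamma}.\qquad\square$$

**Corollary 4.1.** *Fix $\beta>0$ and let $\alpha_n=o(\sqrt n)$. If $N(n,\beta,T)\le\alpha_nT+B_n$ for all $n\ge2$ and $T>0$, then $B_n\ge2^{n/2-o(n)}$. If the same bound holds for $\hat N$, then $B_n\ge2^{n-o(n)}$.*

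*Proof.* Fix $\nu$ and take the largest $T$ allowed in Theorem 4.2. For large $n$ this gives $B_n\ge T$. Now let $\nu\to0$. $\square$

## 5. Conclusion and future works

For feasible full-Newton steps with a fixed proximity threshold $\beta$, the order $\sqrt n\,T$ obtained in [1] is optimal from a constant value of $T$ up to $T=2^{(1/2-\nu)n}$, for each fixed $\nu\in(0,1/2)$. For $T\ge2^{(1+\nu)n}$, the worst-case number of steps is $(1+o(1))\,n^{1/4}T/\sqrt{8\beta}$. The improvement thus concerns doubly exponential accuracy, and the lower bound shows that this restriction is unavoidable in the worst case.

For monotone problems the change between the two regimes occurs at $T=2^{n+o(n)}$. For CQP we have only placed it between $2^{n/2-o(n)}$ and $2^{n+o(n)}$. It remains open whether the symmetry of $Q$ lowers the base $2$. Classes of programs for which $\int\varphi$ is polynomial in $n$ would also be of interest, since the proof of Theorem 3.2 then gives a polynomial additive term.
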